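# Identical Sampling and Diagonal Profiles: A Single-Sensor Reduction and Lower Bounds for Every Sampling Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel acquisition with identical sampling, $C$ sensors weight a signal in $\mathbb C^N$ by different profiles and then apply the same $p\times N$ sampling matrix. Ideally, $p$ decreases linearly in $C$. In this paper, we prove limits on this gain for uniform sparse recovery with diagonal profiles, making no assumption on the sampling matrix. In the first half, we show that every such system can be replaced by a single sensor with nearly $p$ rows and null space constants that are nearly as good. For fixed $C$ and fixed accuracy, this decreases $N$ by only a polylogarithmic factor. In the second half, we show that recovering all $s$-sparse vectors ($s\ge2$), by basis pursuit or by any decoder with a bounded $\ell_1$-stability constant, requires $p\gtrsim s\log(N/s)$ once $N/s\ge(2C)^{KC}$, with $K$ an absolute constant. This is the single-sensor rate. For band-limited profiles in a fixed spatial dimension, it suffices that $N/s$ be polynomial in $C$ and the bandwidth. Moreover, a linear gain with $C$ large requires $C\gtrsim\log(N/s)$, and an example shows that this threshold is sharp when $s\gtrsim\log^4(N/s)$.

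## I. Introduction

A single sensor in compressed sensing (CS) needs on the order of $s\log(N/s)$ measurements to recover all $s$-sparse vectors $x\in\mathbb C^N$ stably. Parallel acquisition [1], [2] aims to divide this cost among $C$ sensors. In this paper, we consider *identical sampling*, in which the measurements are

$$
y=Ax,\qquad A=\begin{bmatrix}A_1\\ \vdots\\ A_C\end{bmatrix},\qquad A_c=\tilde AH_c,\qquad H_c=\operatorname{diag}(h_c).\tag{1}
$$

Here $\tilde A\in\mathbb C^{p\times N}$ is the common sampling matrix, the $H_c$ are the *sensor profile* matrices, and $m=Cp$ is the total number of measurements. The standard decoder is basis pursuit,

$$
\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to }Az=y.\tag{2}
$$

We omit noise, since our lower bounds hold without it. We call a system *optimal* if (2) recovers every $s$-sparse vector and $m\lesssim s\log(N/s)$, independently of $C$.

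### A. Applications

The main instance of (1) is parallel magnetic resonance imaging (pMRI). All coils share one sampling trajectory, described by $\tilde A$, and the $h_c$ are the coil sensitivities. Papoulis' generalized sampling leads to the same model [2]. A designer may have some control over both the profiles and the sampling, so it is useful to know what no choice of the two can achieve.

### B. Contributions

Chun, Li and Adcock [1] prove optimal guarantees for all sparse vectors when the sensors use independent sampling matrices. For identical sampling, their guarantees show a gain only in the smaller class of sparse and distributed vectors; see also [3]. The negative examples in [1]–[3] concern particular profiles. The later uniform guarantee [4, Thm. 2.11] shows no gain for (1) in the canonical basis, but it is only a sufficient condition. Sufficient conditions for Khatri–Rao products, of which (1) is an instance, also appear in [5]. To our knowledge, the best lower bound valid for all systems (1) is the unstructured bound $m\gtrsim s\log(N/s)$ of [6], [7]. This leaves open whether a better design could be optimal for every $C$.

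We show that none is. In the first part of the paper, we reduce any system (1) to a single sensor with nearly the same number $p$ of rows, acting on a large subset of the coordinates (Theorem 3). In the second part, we prove that if (2) recovers all $s$-sparse vectors, with $s\ge2$ and $N\ge256s$, then

$$
m\gtrsim s\log(N/s)\cdot\min\big\{C,\ (N/s)^{\gamma/C}\big\},\tag{3}
$$

where $\gamma>0$ is absolute (Theorem 5). This holds for every $\tilde A$ and all diagonal profiles, and improves the unstructured bound by a factor of up to $C$. It implies that an optimal system with $C$ large has $C\gtrsim\log(N/s)$. Proposition 6 attains this threshold when $s\gtrsim\log^4(N/s)$. Finally, we extend the bound to sparse and distributed vectors, wavelet sparsity and banded profile matrices. All results concern uniform recovery.

### C. Notation

The letters $K$ and $\gamma$ denote large and small positive absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\le Kb$. The canonical basis is $\{e_j\}$, and $x_S$ is the restriction of $x$ to $S$. We identify $\mathbb C^J$ with the vectors supported in $J$. The set of $s$-sparse vectors is $\Sigma_s$, and $\sigma_s(x)_q$ is the $\ell_q$-distance from $x$ to $\Sigma_s$. The orthogonal projection onto a subspace $V$ is $P_V$.

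## II. Identical sampling and null spaces: Reduction to a single sensor

### A. Setup

Let $a_j\in\mathbb C^p$ be the $j$th column of $\tilde A$, and let $g_j=(h_{1,j},\dots,h_{C,j})^\top$. Then
$$Ae_j=g_j\otimes a_j.$$
We assume only that every $g_j$ is nonzero. The joint isometry condition of [1] is the special case $\|g_j\|_2=1$. Our bounds improve when the profiles depend on few parameters.

**Definition (Profile type).** Let $\nu,d\ge1$ be integers. The profiles have *type* $(\nu,d)$ if
$$h_{c,j}=\omega_jf_c(t_j)$$
for some scalars $\omega_j$, points $t_j\in\mathbb C^\nu$ and polynomials $f_c$ of total degree at most $d$.

Every family of diagonal profiles has type $(C,1)$, as one sees by taking $t_j=g_j$.

The *null space constant* $\chi_s(A)$ is the least $\chi\ge0$ such that $\|x_S\|_1\le\chi\|x\|_1$ for all $x\in\ker A$ and $|S|\le s$. Every $s$-sparse vector is the unique solution of (2) if and only if $\chi_s(A)<1/2$ [8, Thm. 4.5].

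### B. Reduction theorem

When $N$ is large, many $g_j$ are nearly parallel, so many columns of $A$ lie near a $p$-dimensional subspace. This alone says little about (2), which depends only on $\ker A$: an invertible map applied to the measurements can magnify small differences between columns. We therefore need a clustering statement that survives any such map. It rests on the slow growth of
$$R_I(n)=\dim\operatorname{span}\{g_j^{\otimes n}:j\in I\}.$$
The second estimate below is a weak form of Macaulay's theorem [9]. We include a proof.

**Lemma 1 (Growth of tensor powers).** *For profiles of type $(\nu,d)$, every index set $I$ and every $n\ge1$,*
$$
R_I(n)\le\big(\mathrm e(1+nd/\nu)\big)^\nu,\qquad R_I(n+1)\le\frac{n+C}{n+1}\,R_I(n).
$$

*Proof.* The number $R_I(n)$ is the dimension of the span of the functions $j\mapsto g_j^\alpha$ on $I$, where $\alpha$ ranges over multi-indices with $|\alpha|=n$. Each of these is $\omega_j^n$ times a polynomial in $t_j$ of degree at most $nd$. Hence $R_I(n)\le\binom{nd+\nu}{\nu}$, which gives the first estimate.

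Order the monomials of each degree lexicographically. Call a monomial *standard* if, as a function on $I$, it is not in the span of the smaller monomials of the same degree. The set $\mathcal M_n$ of standard monomials of degree $n$ has $R_I(n)$ elements. Multiplication by a variable preserves both the order and linear relations, so every divisor of a standard monomial is standard. Therefore
$$
(n+1)|\mathcal M_{n+1}|=\sum_{\alpha'\in\mathcal M_{n+1}}\sum_{c=1}^C\alpha'_c\le\sum_{\alpha\in\mathcal M_n}\sum_{c=1}^C(\alpha_c+1)=(n+C)|\mathcal M_n|.\qquad\blacksquare
$$

**Lemma 2 (Clustering in any Euclidean norm).** *Let the profiles have type $(\nu,d)$, let $I$ be a nonempty index set, and let $0<\delta,\epsilon\le1/2$. Let $T$ be any linear map from $\mathbb C^m$ to a finite-dimensional Hilbert space, and put $w_j=T(g_j\otimes a_j)$. Then there are a set $J\subseteq I$ and a subspace $V$ such that*
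$$
|J|\ge(\delta\epsilon/d)^{K\nu}|I|,\qquad\dim V\le p+\delta m,\qquad\|P_{V^\perp}w_j\|_2\le\epsilon\|w_j\|_2\quad(j\in J).
$$

*Proof.* Set
$$\beta=\delta/4,\qquad n=\lceil1/\beta\rceil,\qquad z_j=g_j^{\otimes n},\qquad R_0=(\mathrm e(1+nd))^\nu .$$
By Lemma 1, the $z_j$ span a space of dimension at most $R_0$.

*Step 1: an isotropic subfamily.* This step is a variant of the radial isotropic position of Barthe and Forster [10], [11]. Repeatedly remove from $(z_j)_{j\in I}$ a basis for the span of the remaining vectors. There are at least $|I|/R_0$ rounds. The spans are nonzero and nested, so they take at most $R_0$ values. We thus obtain $b\ge|I|/R_0^2$ disjoint index sets $I_1,\dots,I_b$, each giving a basis of the same space. Identify this space with $\mathbb C^r$, and let $I_0=I_1\cup\dots\cup I_b$. Note that $R_{I_0}(n)=r$.

For $\xi\in\mathbb R^{I_0}$, define
$$
M(\xi)=\sum_{j\in I_0}\mathrm e^{\xi_j}z_jz_j^*,\qquad\phi(\xi)=\log\det M(\xi)-\frac1b\sum_{j\in I_0}\xi_j.
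$$
Keeping only the terms in $I_l$ shows that $\log\det M(\xi)-\sum_{j\in I_l}\xi_j$ is bounded below. Averaging over $l$ shows that $\phi$ is bounded below. Hence $\phi(\xi)+b^{-1}\sum_j(1+\xi_j^2)^{1/2}$ has a minimizer, at which $|\partial_j\phi|\le1/b$. At this point, put
$$
\pi_j=\mathrm e^{\xi_j}z_j^*M^{-1}z_j=\partial_j\phi+1/b,\qquad u_j=\frac{M^{-1/2}z_j}{\|M^{-1/2}z_j\|_2}.
$$
Then
$$
0<\pi_j\le2/b,\qquad\sum_{j\in I_0}\pi_ju_ju_j^*=\mathrm{Id},\qquad\sum_{j\in I_0}\pi_j=r.\tag{4}
$$

*Step 2: lifting.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_j\otimes w_j:j\in I_0\}$. Up to a scalar, $u_j\otimes w_j$ is the image of $g_j^{\otimes(n+1)}\otimes a_j$ under the fixed map $M^{-1/2}\otimes T$. Lemma 1 therefore gives
$$
\operatorname{tr}\Pi\le pR_{I_0}(n+1)\le rp\,\frac{n+C}{n+1}\le r(p+\beta m).
$$
Define $Q_i=(u_i^*\otimes\mathrm{Id})\,\Pi\,(u_i\otimes\mathrm{Id})$. Then $0\preceq Q_i\preceq\mathrm{Id}$, and (4) gives $\sum_i\pi_i\operatorname{tr}Q_i=\operatorname{tr}\Pi$. By Markov's inequality, the set
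$$G=\{i\in I_0:\operatorname{tr}Q_i\le(1+\beta)(p+\beta m)\}$$
has $\pi$-weight at least $r\beta/(1+\beta)\ge\beta/2$. Hence $|G|\ge\beta b/4$.

*Step 3: a large cluster.* Set
$$
\zeta=\beta\epsilon^2/2,\qquad\ell_0=\lceil22nd/\zeta^2\rceil,\qquad\ell=\nu\ell_0,\qquad R_1=(\mathrm e(1+nd\ell_0))^\nu.
$$
Since $\mathrm e^{\zeta\ell_0}\ge\zeta^2\ell_0^2/2\ge2\mathrm e(1+nd\ell_0)$, we have $(1-\zeta)^\ell\le1/(2R_1)$.

The Gram matrix of $(u_j^{\otimes\ell})_{j\in G}$ has trace $|G|$ and rank at most $R_G(n\ell)\le R_1$. As in Welch's bound [12], the Cauchy–Schwarz inequality for its eigenvalues gives
$$\sum_{i,j\in G}|\langle u_i,u_j\rangle|^{2\ell}\ge|G|^2/R_1.$$
The pairs with $|\langle u_i,u_j\rangle|^2<1-\zeta$ contribute at most $|G|^2/(2R_1)$. So, for some $i\in G$, the set
$$J=\{j\in G:|\langle u_i,u_j\rangle|^2\ge1-\zeta\}$$
satisfies
$$|J|\ge\frac{|G|}{2R_1}\ge\frac{\beta|I|}{8R_0^2R_1}\ge(\delta\epsilon/d)^{K\nu}|I|.$$

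*Step 4: the subspace.* Fix this $i$, and let $V$ be spanned by the eigenvectors of $Q_i$ with eigenvalue at least $1/(1+\beta)$. Then
$$\dim V\le(1+\beta)^2(p+\beta m)\le p+\delta m,$$
and $\mathrm{Id}-Q_i\succeq(\beta/2)P_{V^\perp}$. For $j\in J$, the vector $u_j\otimes w_j$ lies in the range of $\Pi$, so
$$
\langle Q_iw_j,w_j\rangle=\|\Pi(u_i\otimes w_j)\|_2^2\ge|\langle u_i,u_j\rangle|^2\|w_j\|_2^2\ge(1-\zeta)\|w_j\|_2^2.
$$
It follows that $\|P_{V^\perp}w_j\|_2^2\le(2\zeta/\beta)\|w_j\|_2^2=\epsilon^2\|w_j\|_2^2$. $\blacksquare$

We also need a theorem of Carl and Pajor [13]. If a real matrix $E$ has $n$ columns of Euclidean norm at most $\alpha$, then for every integer $k\ge1$ there is a subspace of codimension less than $k$ on which
$$
\|Ex\|_2\lesssim\alpha\sqrt{k^{-1}\log(1+n/k)}\;\|x\|_1.\tag{5}
$$
The same holds over $\mathbb C$ with $2n$ in place of $n$. To see this, separate real and imaginary parts, and replace each resulting constraint $\operatorname{Re}\varphi(x)=0$ by $\varphi(x)=0$.

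**Theorem 3 (Reduction to a single sensor).** *Let $A$ be as in (1), with arbitrary $\tilde A$ and profiles of type $(\nu,d)$. Let $0<\delta,\theta\le1/2$. Then there are an index set $J$ with*
$$
|J|\ge N\left(\frac{\delta\theta}{d\log(\mathrm e+N/m)}\right)^{K\nu}
$$
*and a matrix $B$ acting on $\mathbb C^J$, with at most $p+\delta m$ rows, such that every $x\in\ker B$ is within $\ell_1$-distance $\theta\|x\|_1$ of $\ker A$. In particular,*
$$\chi_s(B)\le\chi_s(A)+2\theta\qquad\text{for all }s.$$

*Proof.* Let $P=A^\dagger A$ be the orthogonal projection onto $(\ker A)^\perp$. Since $\operatorname{tr}P\le m$, the set $I=\{j:\|Pe_j\|_2^2\le2m/N\}$ has at least $N/2$ elements. Apply Lemma 2 with $T=A^\dagger$, with $\delta/2$ in place of $\delta$, and with
$$\epsilon=\frac{\gamma\delta\theta}{\sqrt{\log(\mathrm e+N/m)}}.$$
This gives a set $J$ of the required size and a subspace $V$ with $\dim V\le p+\delta m/2$.

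The restriction $E$ of $P_{V^\perp}P$ to $\mathbb C^J$ has columns of norm at most $\epsilon\sqrt{2m/N}$. Let the rows of $B$ consist of $\dim V$ equations expressing $P_VPx=0$, together with the equations given by (5) for $k=\lceil\delta m/2\rceil$. There are at most $p+\delta m$ rows. For $x\in\ker B$ we have $Px=Ex$, and hence
$$
\|Px\|_1\le\sqrt N\|Ex\|_2\lesssim\epsilon\sqrt{\delta^{-1}\log\Big(1+\frac{4N}{\delta m}\Big)}\,\|x\|_1\lesssim\frac\epsilon\delta\sqrt{\log(\mathrm e+N/m)}\,\|x\|_1.
$$
For $\gamma$ small enough, $\|Px\|_1\le\theta\|x\|_1$. Since $x-Px\in\ker A$, this proves the first assertion. For $|S|\le s$, it also gives $\|x_S\|_1\le\big((1+\theta)\chi_s(A)+\theta\big)\|x\|_1$, which proves the second. $\blacksquare$

**Remark.** Take $(\nu,d)=(C,1)$, $\delta=0.01/C$ and $\theta=0.005$. Then $B$ has at most $1.01p$ rows, and its null space constants exceed those of $A$ by at most $0.01$. At this accuracy, the other $C-1$ sensors increase the admissible signal length by a factor of at most $(2C\log(\mathrm e+N/m))^{KC}$. With independent Gaussian sensors, it is $\log(N/s)$ that grows in proportion to $C$.

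## III. Identical sampling and sparse vectors: Lower bounds for uniform recovery

### A. Setup

Equip $X=\operatorname{ran}A$ with the norm
$$\|y\|_X=\min\{\|z\|_1:Az=y\}.$$

**Definition (Stable system).** Let $\tau\ge1$. A matrix $A$ is *$(s,\tau)$-stable* if $\|x\|_1\le\tau\|Ax\|_X$ for all $x\in\Sigma_s$.

If (2) recovers every $s$-sparse vector, then $A$ is $(s,1)$-stable. More generally, suppose that some decoder $\mathcal R$ satisfies
$$\|x-\mathcal R(Ax)\|_1\le\tau_0\,\sigma_s(x)_1\qquad\text{for all }x\in\mathbb C^N.$$
If $x\in\Sigma_s$ and $Az=Ax$, then $\mathcal R(Az)=x$, so $\|z-x\|_1\le\tau_0\|z\|_1$. Thus $A$ is $(s,1+\tau_0)$-stable. Stability is inherited by column submatrices and by matrices with a smaller kernel.

### B. Lower bound

Because of the logarithm in Theorem 3, that result would miss the threshold $C\asymp\log(N/s)$ by a factor of $\log\log(N/s)$. We remove this loss by choosing a better map $T$ in Lemma 2.

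We use Pisier's regular $M$-position [14, Ch. 7], with regularity parameter $1$; see also [15, §1]. It states that every real normed space of dimension $n$, with unit ball $\mathcal B$, has an inner product with the following two properties. Here $\mathcal B_2$ is the Euclidean unit ball and $\mathcal B^\circ$ is the polar of $\mathcal B$.

- **(P1)** For $t\ge1$, the ball $\mathcal B$ is covered by at most $\mathrm e^{Kn/t}$ translates of $t\mathcal B_2$, and $\mathcal B_2$ is covered by at most $\mathrm e^{Kn/t}$ translates of $t\mathcal B^\circ$.
- **(P2)** For $1\le k\le n$, there is a subspace $Y$ of codimension less than $k$ with $\mathcal B^\circ\cap Y\subseteq K(n/k)\mathcal B_2$.

The next lemma combines this with the logarithmic Laplace transform argument of Klartag [16]; see also [17].

**Lemma 4 (Choice of Euclidean norm).** *Let $v_1,\dots,v_N$ lie in the unit ball of a complex normed space $X$ of dimension at most $m$. Let $q>0$ and $0<\delta\le1/2$. Then there are a set $I$ with $|I|\ge\mathrm e^{-2q}N/2$, a subspace $F\subseteq X$ with $\dim F\le\delta m+1$, and a linear map $T$ from $X$ onto a Hilbert space, such that*
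$$
\operatorname{dist}_X(y,F)\le\|Ty\|_2\quad(y\in X),\qquad\|Tv_j\|_2\lesssim\delta^{-3}\sqrt{m/q}\quad(j\in I).
$$

*Proof.* If $\dim X\le\delta m$, take $F=X$ and $T=0$. Otherwise, regard $X$ as a real space of dimension $n\le2m$, with Pisier's inner product. Define
$$
\Lambda(\xi)=\log\sum_{j=1}^N\mathrm e^{\langle\xi,v_j\rangle},\qquad\mu_\xi(j)=\mathrm e^{\langle\xi,v_j\rangle-\Lambda(\xi)}.
$$
Then $\nabla\Lambda(\xi)\in\mathcal B$ and $\nabla^2\Lambda(\xi)$ are the mean and covariance of $v_j$ under the probability measure $\mu_\xi$.

For $t\ge1$, consider
$$\Omega=\mathcal B^\circ\cap t^{-1}\mathcal B_2,\qquad\Phi(\xi)=\xi+t^{-2}(\nabla\Lambda)(q\xi).$$
The map $\Phi$ is injective, being the gradient of a strictly convex function. It sends $\Omega$ into $t^{-1}(\mathcal B_2+t^{-1}\mathcal B)$. Applying (P1) at scale $\sqrt t$ gives
$$\operatorname{vol}\Phi(\Omega)\le\mathrm e^{Kn/\sqrt t}(1+t^{-1/2})^n\operatorname{vol}(t^{-1}\mathcal B_2).$$
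By symmetry and the Brunn–Minkowski inequality, $\operatorname{vol}((y+\mathcal B^\circ)\cap t^{-1}\mathcal B_2)$ is largest at $y=0$. So (P1) also gives $\operatorname{vol}(t^{-1}\mathcal B_2)\le\mathrm e^{Kn/t}\operatorname{vol}\Omega$. By the change of variables formula, some $\xi\in\Omega$ satisfies
$$\det(\mathrm{Id}+qt^{-2}Z)\le\mathrm e^{Kn/\sqrt t},\qquad Z=(\nabla^2\Lambda)(q\xi).$$
Choose $t$ to be a sufficiently large constant multiple of $\delta^{-2}$. Then at most $\delta m/2$ eigenvalues of $Z$ exceed $t^2/q$.

Take $Y$ from (P2) with $k=\lceil\delta m/2\rceil$. By duality, $\operatorname{dist}_X(y,Y^\perp)\le K\delta^{-1}\|y\|_2$ for all $y$. Let $F_0$ be the real span of $Y^\perp$, the mean $(\nabla\Lambda)(q\xi)$, and the eigenvectors of $Z$ with eigenvalue above $t^2/q$. Its dimension is at most $\delta m+1$, and
$$\operatorname{dist}_X(y,F_0)\le|y|_0:=K\delta^{-1}\|P_{F_0^\perp}y\|_2.$$
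Under $\mu_{q\xi}$, the mean of $\|P_{F_0^\perp}v_j\|_2^2$ is at most $nt^2/q$. By Markov's inequality, $|v_j|_0\lesssim\delta^{-3}\sqrt{m/q}$ on a set $I$ of measure at least $1/2$. Since $\xi\in\mathcal B^\circ$, we have $\mu_{q\xi}(j)\le\mathrm e^{2q}/N$ for all $j$. Hence $|I|\ge\mathrm e^{-2q}N/2$.

It remains to restore complex scalars. Let $F=F_0+\mathrm iF_0$ and
$$|y|^2=2\inf\{|y_1|_0^2+|y_2|_0^2:\ y=y_1+\mathrm iy_2,\ y_1,y_2\in X\}.$$
This nonnegative real quadratic form is invariant under multiplication by $\mathrm i$. It therefore equals $\|Ty\|_2^2$ for a surjective complex-linear map $T$. Finally, $\operatorname{dist}_X(y,F)\le|y|\le\sqrt2|y|_0$. $\blacksquare$

**Theorem 5 (Lower bound for every sampling matrix).** *Let $s\ge2$ and $N\ge256s$. Let $A$ be as in (1), with arbitrary $\tilde A$ and profiles of type $(\nu,d)$. If $A$ is $(s,\tau)$-stable, then*
$$
m\gtrsim\frac{s\log(N/s)}{\log(2\tau)}\cdot\min\left\{C,\ \frac{(N/s)^{\gamma/\nu}}{\tau d}\right\}.\tag{6}
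$$
*In particular,*
$$
N/s\ge(2C\tau d)^{K\nu}\quad\Longrightarrow\quad p\gtrsim\frac{s\log(N/s)}{\log(2\tau)}.\tag{7}
$$

*Proof.* Put
$$L=\log(N/s),\qquad k=\lfloor s/2\rfloor\ge s/3,\qquad\Gamma=\frac{sL}{48\log(6\tau)}.$$
We first adapt the packing argument of [6]. Suppose that $|J|\ge2s\,\mathrm e^{L/4}$ and that $W\subseteq X$ is a subspace. Suppose also that every $k$-element set $S\subseteq J$ is the support of a vector $x^S$, with nonzero entries $\pm1$, such that
$$\operatorname{dist}_X(Ax^S,W)\le k/(4\tau).\tag{8}$$
We claim that $\dim W\ge\Gamma$.

By [6, Lem. 2.3], there are at least $(|J|/(4k))^{k/2}\ge\mathrm e^{sL/24}$ such sets $S$ whose pairwise intersections have fewer than $k/2$ elements. For two of them, $x^S-x^{S'}$ is $s$-sparse and has $\ell_1$-norm at least $k$. Stability gives $\|Ax^S-Ax^{S'}\|_X\ge k/\tau$. By (8), the nearest points in $W$ are $k/(2\tau)$-separated and have norm at most $5k/4$. Comparing volumes yields
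$$\mathrm e^{sL/24}\le(1+5\tau)^{2\dim W},$$
which proves the claim. Taking $J=\{1,\dots,N\}$ and $W=X$ shows that $m\ge\Gamma$.

Now set
$$\delta=\frac\Gamma{4m},\qquad q=\frac L8,\qquad\epsilon=\frac{\gamma\delta^4}\tau.$$
Apply Lemma 4 to $v_j=Ae_j$ to obtain $I$, $F$ and $T$. Extend $T$ linearly to $\mathbb C^m$, keeping the same target space, and apply Lemma 2 to obtain $J\subseteq I$ and $V$. Then
$$|J|\ge\tfrac12(\delta\epsilon/d)^{K\nu}\,s\,\mathrm e^{3L/4}.\tag{9}$$
Choose $V'\subseteq X$ with $TV'=V$ and $\dim V'=\dim V$, and put $W=F+V'$. Thus
$$\dim W\le p+2\delta m+1=p+1+\Gamma/2.$$
Given $y\in X$, choose $y'\in V'$ with $Ty'=P_VTy$. Then
$$\operatorname{dist}_X(y,W)\le\operatorname{dist}_X(y-y',F)\le\|P_{V^\perp}Ty\|_2.$$
For every $k$-element set $S\subseteq J$, averaging over signs therefore gives a vector $x^S$ with
$$
\operatorname{dist}_X(Ax^S,W)\le\Big(\sum_{j\in S}\|P_{V^\perp}Tv_j\|_2^2\Big)^{1/2}\lesssim k\,\epsilon\,\delta^{-3}\sqrt{\frac m{kq}}.
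$$
Since $kq\ge sL/24\ge\Gamma=4\delta m$, condition (8) holds when $\gamma$ is small enough.

If $|J|\ge2s\,\mathrm e^{L/4}$, the claim gives $p+1\ge\Gamma/2$, and so $m\ge C\Gamma/4$. Otherwise, (9) and $N\ge256s$ give
$$(\delta\epsilon/d)^{K\nu}<4\mathrm e^{-L/2}\le\mathrm e^{-L/4}.$$
In this case $\delta^5\lesssim\tau d\,\mathrm e^{-L/(4K\nu)}$, and so
$$m=\frac{\Gamma}{4\delta}\gtrsim\Gamma\,(\tau d)^{-1/5}(N/s)^{1/(20K\nu)}.$$
Both cases give (6), and (7) follows. $\blacksquare$

Taking $(\nu,d)=(C,1)$ and $\tau=1$ gives (3). For bounded $\tau$, the bound on $p$ in (7) is sharp, since a single Gaussian sensor attains it.

### C. Example: The threshold is attained

Suppose that (2) recovers all $s$-sparse vectors with $m\le\kappa s\log(N/s)$, for a fixed $\kappa\ge1$. By (6), either $C\lesssim\kappa$, in which case there is essentially no gain, or
$$
C\gtrsim\log(N/s)\qquad\text{and}\qquad\nu\log(2d)\gtrsim\log(N/s),\tag{10}
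$$
with constants depending on $\kappa$. We now show that neither condition can be strengthened in general.

**Proposition 6 (Sign profiles).** *Let $N\ge256s$ and $K\log(N/s)\le C\le s^{1/4}$. Then there is a system (1) with $h_{c,j}=\pm C^{-1/2}$, $m\lesssim s\log(N/s)$ and $\chi_s(A)<1/2$.*

*Proof.* Let $L=\log(N/s)$, $r=\lfloor C/4\rfloor\ge C/8$ and $k=\lceil s/C^2\rceil\ge C^2$.

*The profiles.* Draw all signs independently and uniformly. For a fixed orthogonal projection $P$ of rank $r$ on $\mathbb R^C$, we have $\mathbb E\|Pg_j\|_2^2\le1/4$. The Hanson–Wright inequality [18] gives
$$\mathbb P\big(\|Pg_j\|_2^2\ge3/4\big)\le2\mathrm e^{-\gamma C}.$$
These projections have a $1/4$-net in operator norm of size at most $9^{C^2}\le9^k$. The probability that, for some member of the net, the displayed event occurs for $k$ indices is at most $(18\mathrm e(N/k)\mathrm e^{-\gamma C})^k$. This is less than $1$, since $N/k\le C^2\mathrm e^L$ and $C\ge KL$. We may thus fix profiles such that every $r$-dimensional subspace of $\mathbb R^C$ is within distance $1/4$ of fewer than $k$ of the $g_j$.

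For $z\in\mathbb R^N$, let $M_z=[z_1g_1|\cdots|z_Ng_N]$ have singular values $\varsigma_1\ge\varsigma_2\ge\cdots$. Applying the above property to the span of its first $r$ left singular vectors gives
$$C\varsigma_r^2\ge\sum_{i>r}\varsigma_i^2\ge\sigma_k(z)_2^2/16.$$

*The sampling matrix.* Let $\tilde A$ have independent $\mathcal N(0,1/p)$ entries, where $p=\lceil K'sL/C\rceil$ and $K'$ is a large absolute constant. Then $\|Az\|_2^2=\|\tilde AM_z^\top\|_F^2$ is at least $\varsigma_r^2/p$ times a chi-squared variable with $rp$ degrees of freedom. That variable exceeds $rp/2$ with probability at least $1-\mathrm e^{-rp/16}$, and in this event
$$\|Az\|_2^2\ge\sigma_k(z)_2^2/256.\tag{11}$$
Set $n=2^{17}s$. The number of $z\in n^{-1}\mathbb Z^N$ with $\|z\|_1\le3$ is at most $\binom{2N+3n}{3n}\le\mathrm e^{KsL}$. So (11) holds for all of them with probability at least $3/4$.

Also, $k\log(\mathrm eN/k)\lesssim s/C$. The standard restricted isometry and null space estimates [8, Thms. 9.2 and 6.13] therefore give $\chi_k(\tilde A)\le1/4$ and $\max_j\|a_j\|_2^2\le2$, with probability at least $3/4$. Fix $\tilde A$ with all these properties. Since $H_1$ is a multiple of a diagonal sign matrix, $\chi_k(A)\le\chi_k(\tilde AH_1)\le1/4$.

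*Recovery.* As $A$ is real, it suffices to consider real null vectors [8, Thm. 4.7]. Suppose that $Ax=0$, $\|x\|_1=1$ and $\|x_S\|_1\ge1/2$ with $|S|\le s$. We use a form of Maurey's empirical method, as in [19]. Round each $x_j$ independently and without bias to an adjacent multiple $z_j$ of $1/n$. Then
$$\mathbb E\|z\|_1=1,\qquad\mathbb E\|Az\|_2^2=\sum_j\operatorname{Var}(z_j)\|a_j\|_2^2\le2/n.$$
Hence some outcome has $\|z\|_1\le3$ and $\|Az\|_2^2\le6/n$. For every set $S'$ with $|S'|\le k$,
$$\|z_{S\setminus S'}\|_1\ge\tfrac12-\tfrac14-s/n\ge\tfrac18.$$
Thus $\sigma_k(z)_2^2\ge1/(64s)$, and (11) gives $\|Az\|_2^2\ge8/n$, a contradiction. $\blacksquare$

These profiles satisfy the joint isometry condition. They also have type $(\lceil C/b\rceil,2^b)$ for every integer $1\le b\le C$. To see this, divide the sensors into groups of at most $b$, encode the signs of each group by one integer variable, and interpolate. With $C\asymp\log(N/s)$, both conditions in (10) are therefore attained up to constants.

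### D. Discussion: Stability and uniformity

Stability cannot be omitted from Theorem 5. For distinct $t_j$, the choice $(a_j)_l=t_j^{l-1}$ and $h_{c,j}=t_j^{(c-1)p}$ makes $A$ a Vandermonde matrix. It is then injective on $\Sigma_s$ as soon as $m\ge2s$.

The theorem concerns recovery of all sparse vectors, and it improves on the unstructured bound when $N/s$ is large. It does not conflict with the empirical phase transitions in [1], which describe individual signals of moderate size. We have not determined the best exponent $\gamma$, and we make no claim about nonuniform recovery.

## IV. Beyond sparsity and diagonal profiles: Distributed vectors and local rank

### A. Sparse and distributed vectors

Let $\mathcal I=\{I_1,\dots,I_D\}$ be a partition of $\{1,\dots,N\}$ into levels, and let $1\le\lambda\le D$. Following [1], write $\Sigma_{s,\lambda,\mathcal I}$ for the $s$-sparse vectors with at most $\lambda s/D$ nonzero entries in each level.

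**Corollary 7.** *Let $A$ be as in (1), with profiles of type $(\nu,d)$. Suppose that $\lambda s\ge2D$ and $N/(\lambda s)\ge(2Cd)^{K\nu}$. If (2) recovers every vector in $\Sigma_{s,\lambda,\mathcal I}$, then*
$$m\gtrsim\lambda\cdot s\cdot\frac CD\cdot\log\frac N{\lambda s}.$$

*Proof.* Some level has at least $N/D$ elements. Every vector supported there with at most $s'=\lfloor\lambda s/D\rfloor$ nonzero entries belongs to $\Sigma_{s,\lambda,\mathcal I}$. The corresponding column submatrix is thus $(s',1)$-stable, and (7) applies. $\blacksquare$

The nonuniform guarantee in [1] contains a factor $\lambda\Upsilon_{\mathrm{idt}}$, which is always at least $\lambda C/D$. In the regime of Corollary 7, no design can remove the factor $\lambda C/D$ from a uniform guarantee. For $D\le C$ levels of equal size, the bound is attained by a Gaussian $\tilde A$ with each of $D$ sensors observing one level.

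### B. Systems of small local rank

Now let $A_1,\dots,A_C\in\mathbb C^{p\times N}$ be arbitrary. Define the *local rank* at $j$ as the rank of $[A_1e_j|\cdots|A_Ce_j]$.

**Corollary 8.** *Let $s\ge2$, and suppose that the stacked matrix $A$ is $(s,\tau)$-stable. If the local rank is at most $\rho$ at $N'$ indices, where $N'/s\ge(2\rho C\tau)^{K\rho C}$, then*
$$p\gtrsim\frac{s\log(N'/s)}{\rho\log(2\tau)}.$$

*Proof.* Restrict to these indices and write $Ae_j=\sum_{l=1}^\rho g_{j,l}\otimes a_{j,l}$. Stack the factors into $g_j'\in\mathbb C^{\rho C}$ and $a_j'\in\mathbb C^{\rho p}$. Both are nonzero, by stability. The column $Ae_j$ is the image of $g_j'\otimes a_j'$ under a linear map that does not depend on $j$. Hence the matrix with columns $g_j'\otimes a_j'$ has its kernel inside $\ker A$, and is $(s,\tau)$-stable. It has the form (1), with $\rho C$ sensors, $\rho p$ rows per sensor and type $(\rho C,1)$. Now apply (7). $\blacksquare$

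## V. Examples

In each example, the sampling matrices are arbitrary, $s\ge2$, and (2) is required to recover all $s$-sparse vectors.

### A. Diagonal sensor profiles

*1) Oscillatory profiles.* The profiles $h_{c,j}=C^{-1/2}\exp(2\pi\mathrm icj/N)$ have type $(1,C)$. It is observed in [1] that they give optimal recovery with distinct sampling, while the guarantee for identical sampling shows no gain for sparse vectors. By (7), identical sampling requires $p\gtrsim s\log(N/s)$ once $N/s\ge(2C)^K$. In this regime, neither a sharper analysis nor a different $\tilde A$ can give more than a constant gain.

*2) Band-limited profiles.* Suppose that the coil sensitivities are trigonometric polynomials in $\nu$ spatial variables, with frequencies in $\{-b,\dots,b\}^\nu$ and $b\ge1$. They have type $(\nu,2b\nu)$, and normalizing them to satisfy the joint isometry condition changes only the $\omega_j$. For $\nu\le3$, the single-sensor rate is thus necessary once $N/s\ge(2bC)^K$.

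### B. Transforms and other profiles

*1) Wavelet sparsity.* Let $A_c=\tilde AH_cU$, where the $H_c$ are diagonal and $U$ is the two-dimensional Haar basis. Three quarters of the columns of $U$ are supported on four pixels, and there the local rank is at most $4$. Corollary 8 gives $p\gtrsim s\log(N/s)$ once $N/s\ge(2C)^{KC}$.

*2) Banded matrices and partly distinct sampling.* The local rank is at most $\rho$ if sampling is identical and all the $H_c$ are supported on the same $\rho$ diagonals. The same holds if the $H_c$ are diagonal and the sensors share only $\rho$ different sampling matrices. In both cases, the gain over one sensor is at most of order $\rho$ once $N/s\ge(2\rho C)^{K\rho C}$. For diagonal profiles in this regime, the linear gain proved in [1] for distinct sampling therefore requires a number of different sampling matrices proportional to $C$.
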